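# Extinction of a dominant strategy on regular trees takes three strategies and five players

Claude

*Autonomous unpublished manuscript*

## Abstract

Under pairwise comparison or birth-death updating on a regular graph, local competition cancels the benefits of altruism when payoffs are linear and selection is weak. Here, we determine where this cancellation ends. We study infinite populations on regular trees and other nonamenable unimodular transitive graphs, with independent initial strategies and a small fixed selection strength. A strictly dominant strategy always takes over if there are two strategies, if groups have at most four players, or if its payoff is at most cubic. These bounds are sharp. Every regular tree of degree $k\ge3$ carries five-player groups and a three-strategy game in which the dominant strategy goes extinct from an open set of initial frequencies. For $k\ge100$, this also happens in the standard model, where each individual plays with its neighbors, and we find the benefit-to-cost threshold. In the same populations, there is a four-strategy game in which only strictly dominated strategies survive, from every initial mixture of all four.

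---

A strategy is strictly dominant if it earns more than every alternative, whatever the co-players do. Defection in the prisoner's dilemma is the usual example, and it prevails in a well-mixed population. In a structured population, cooperators tend to meet each other, but they also compete with each other for space. Taylor [1] and Wilson, Pollock and Dugatkin [2] found that these two effects can cancel. On regular graphs under weak selection, they do so for birth-death (BD) and pairwise comparison (PC) updating: no benefit to others compensates a donor for a net cost [3–6]. The familiar rule $b/c>k$ belongs to a different process, death-birth updating [3].

These cancellation results concern payoffs that add up over pairs of players. Nonlinear two-strategy games have been studied by inclusive fitness methods [7], by coalescent theory on finite graphs [8,9], and by approximations on hypergraphs [10]; see [11] for a recent review. Replicator equations have been derived rigorously from the voter model on lattices [12,13] and, for death-birth updating, on large finite graphs [14].

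Wang, Perc and Szolnoki [15] used pair approximation to treat games with many strategies and many players at once. They stressed that this class has features of its own. They also asked when PC updating on a graph leaves evolution unchanged, and gave an answer for linear payoffs. This suggests a basic question. Can spatial structure defeat a strictly dominant strategy under PC updating and weak selection, once all multiplayer games are allowed?

In this work, we answer the question for the stochastic process on infinite regular trees. The answer is no with two strategies, and no with at most four players per group. For every other number of strategies and group size, it is yes for a suitable game and arrangement of groups. Dominated strategies are known to survive in well-mixed populations under some revision protocols [16,17], but PC and BD updating eliminate them there. The effect found here is therefore spatial. At the lowest order at which it can occur, it is governed by one constant, defined by five coalescing random walks.

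## Results

### Model overview

Individuals occupy the vertices of an infinite connected graph $G$ of degree $k$. Let $Pf(v)$ be the average of $f$ over the neighbors of $v$. Games are played in groups of $m\ge2$ vertices, and each vertex belongs to $M$ groups, with $1\le M<\infty$. We call this structure a *population* if two conditions hold:

- $G$ is nonamenable, that is, $P$ has norm $1-\lambda<1$ on $\ell^2$.
- A closed unimodular subgroup of $\operatorname{Aut}(G)$ acts transitively on the vertices and preserves the family of groups.

The main example is the regular tree $\mathbb T_k$ with $k\ge3$. Nonamenable Cayley graphs, with or without triangles, are also allowed. In the *neighborhood model* of [15], every vertex organizes one group consisting of itself and its neighbors, so $m=M=k+1$.

There are $n$ strategies. An $i$-player earns $a_{i|\mathbf k}$ in a group where $k_l$ of its $m-1$ co-players use strategy $l$, with $\mathbf k=(k_1,\dots,k_n)$. The payoff $\pi_v$ of vertex $v$ is the sum over its groups. Strategy $j$ *strictly dominates* $i$ if $a_{j|\mathbf k}>a_{i|\mathbf k}$ for all $\mathbf k$. The *degree* of a function of $\mathbf k$ is the least degree of a polynomial representing it, and is at most $m-1$.

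Vertex $v$ copies a given neighbor $u$ at rate $W(\delta\pi_u,\delta\pi_v)/k$, where $\delta>0$ is the selection strength and

$$
W(s,s')=\frac{2}{1+e^{s'-s}}\quad\text{(PC)},\qquad W(s,s')=e^{s}\quad\text{(BD)}. \tag{1}
$$

All results hold for both rules. Initial strategies are independent with law $x(0)$. Write $\eta_t(v)$ for the strategy of $v$ at time $t$, and fix a vertex $o$. The frequency of strategy $i$ is $x_i(t)=\mathbb P(\eta_t(o)=i)$.

### Replicator equations at fixed selection strength

At $\delta=0$ the process is the voter model, whose equilibrium with frequencies $x$ is constructed as follows [18, Chapter V]. Start a rate-one random walk, called a *lineage*, at every vertex, and merge lineages when they meet. Give each class of vertices whose lineages eventually merge an independent strategy with law $x$. Write $\mathbb E_x$ for expectation under this measure, and define

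$$
F_i(x)=\mathbb E_x\big[\mathbf 1\{\eta(o)=i\}\,(\pi_o-P\pi(o))\big]. \tag{2}
$$

Then $F_i=x_if_i$ with $f_i$ a polynomial, and $\sum_iF_i=0$. Vector fields of this form are familiar from [12,13]. To prove extinction, we need an error bound that holds for all times and shrinks with the frequency.

**Proposition 1.** *Fix a population and a game. For all small $\delta$, we have $|\dot x_i|\le C\delta x_i$. For every $\varepsilon>0$, there are $T$ and $\delta_0>0$ such that*

$$
|\dot x_i(t)-\delta F_i(x(t))|\le\varepsilon\delta\,x_i(t) \tag{3}
$$

*for all $i$, $t\ge T$, $\delta\le\delta_0$ and $x(0)$.*

The proof is in Supplementary Note 1.

### The cancellation law and its first failure

An *externality* is a function $h(\mathbf k)$ added to the payoff of every strategy. It changes no best reply, no dominance relation, and no orbit of the well-mixed replicator equation. Since $F$ is linear in the payoffs, it adds a term $F^h$ to $F$. Cancellation means that $F^h=0$.

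For a set $S$ of five vertices and a pair $A\subset S$, let $H_A$ be the probability that the five lineages end in exactly two classes, $A$ and $S\setminus A$. Regard $H_A$ as a function of the five starting points, where lineages that start together are already merged. Let $\Delta_v$ denote $P-1$ acting on the starting point of lineage $v$, and put $\Delta_A=\sum_{v\in A}\Delta_v$. Define

$$
\gamma(S)=\sum_{A\subset S,\ |A|=2}\Delta_AH_A,\qquad 
\Gamma=\frac1m\sum_{g\ni o}\ \sum_{S\subset g,\ |S|=5}\gamma(S), \tag{4}
$$

where $g$ runs over groups. The constant $\Gamma$ depends only on the population, and is zero if $m\le4$.

**Theorem 1.** *In every population, $F^h=0$ if $n=2$ or if $h$ has degree at most three. If $h$ is a polynomial of degree four, then, with $\partial_i=\partial/\partial k_i$,*

$$
F_i^h(x)=\Gamma x_i\sum_{j<l}x_jx_l\,(\partial_j-\partial_i)(\partial_l-\partial_i)(\partial_j-\partial_l)^2h. \tag{5}
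$$

The first assertion extends the classical cancellation to a large class of nonlinear games. It has the following consequence.

**Theorem 2.** *Consider a game on any population, with a strictly dominant strategy $D$. Suppose that $n=2$, or $m\le4$, or $a_{D|\mathbf k}$ has degree at most three. Then there is $\delta_0>0$ such that $x_D(t)\to1$ whenever $0<\delta\le\delta_0$ and $x_D(0)>0$.*

In particular, a dominant strategy wins every game in the neighborhood model with $k=3$. Both theorems are proved in the Methods. The next result, proved in Supplementary Note 2, shows that the quartic term really occurs.

**Theorem 3.**

*(a) In the neighborhood model on $\mathbb T_k$, we have $\Gamma>0$ for every $k\ge100$, and $\Gamma=\frac1{50}+O(1/k)$ as $k\to\infty$.*

*(b) For every $k\ge3$ and $m\ge5$, there is a population on $\mathbb T_k$ with groups of size $m$ and $\Gamma\ne0$.*

The groups in part (b) are spread out on the tree and are not neighborhoods.

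### Extinction of a dominant defector

Take two kinds of cooperator, 1 and 2, and a defector, 3. A player receives a benefit when both kinds are among its co-players. Cooperators pay a cost $c>0$, and a small crowding cost $\sigma>0$ for each co-player of their own kind:

$$
a_{i|\mathbf k}=b\,k_1^2k_2^2-c-\sigma k_i\quad(i=1,2),\qquad a_{3|\mathbf k}=b\,k_1^2k_2^2. \tag{6}
$$

Defection is strictly dominant. Let $\mu>0$ be $M$ times the probability that the lineages from $o$ and a uniformly chosen neighbor never merge. Let

$$
\Lambda(x)=\frac{x_1-x_2}{\log x_1-\log x_2}
$$

be the logarithmic mean of the two cooperator frequencies, equal to $x_1$ when $x_1=x_2$.

**Theorem 4.** *Consider game (6) on a population with $\Gamma\neq0$. Choose $b$ with $\Gamma b>0$, and put $\theta=\mu c/(4\Gamma b)$. Suppose that $x(0)$ has positive entries and $\Lambda(x(0))\ne\theta$. For all sufficiently small $\sigma>0$, and then all sufficiently small $\delta>0$,*

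$$
\lim_{t\to\infty}x_3(t)=\begin{cases}0,&\Lambda(x(0))>\theta,\\ 1,&\Lambda(x(0))<\theta.\end{cases}
$$

*The choices of $\sigma$ and $\delta$ are locally uniform in $x(0)$.*

In the neighborhood model on $\mathbb T_k$, we have $\mu=(k+1)(k-2)/(k-1)$. For $k\ge100$, the condition for the extinction of defection is therefore

$$
\frac bc>\frac{(k+1)(k-2)}{4(k-1)\,\Gamma\,\Lambda(x(0))}=\frac{\frac{25}{2}k+O(1)}{\Lambda(x(0))}. \tag{7}
$$

For $n>3$, the extra strategies can be taken as copies of strategy 1. Theorems 2–4 then give the classification announced above.

**Corollary.** *Fix $k\ge3$ and $n,m\ge2$. The following are equivalent.*

*(i) For every population on $\mathbb T_k$ with groups of size $m$, every $n$-strategy game with a strictly dominant strategy $D$, and every $x(0)$ with positive entries, $x_D(t)\to1$ for all sufficiently small $\delta>0$.*

*(ii) Either $n=2$ or $m\le4$.*

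*If (ii) fails, there are such a population and game in which $x_D(t)\to0$ from an open set of initial frequencies, for all sufficiently small $\delta>0$.*

### Takeover by dominated strategies from every mixture

With one more strategy, the threshold on the initial frequencies disappears. Let each individual cooperate or defect, and also carry a label $+$ or $-$. The strategies are $C_+,D_+,C_-,D_-$. Write $k_\pm=k_{C_\pm}+k_{D_\pm}$, and set

$$
a_{D_\pm|\mathbf k}=h(\mathbf k)+\sigma k_\mp,\qquad a_{C_\pm|\mathbf k}=a_{D_\pm|\mathbf k}-c,\qquad
h=b\sum_{\pm}k_{C_\pm}k_{D_\pm}(k_{D_\pm}-k_{C_\pm})\,k_\mp, \tag{8}
$$

with $c>0$. Each cooperator is strictly dominated by the defector with the same label. The term $\sigma k_\mp$ favors the rarer label.

**Theorem 5.** *Consider game (8) on a population with $\Gamma\ne0$. If $\sigma/c$ and $\Gamma b/c$ are sufficiently large, there is $\delta_0>0$ with the following property. For every $0<\delta\le\delta_0$ and every $x(0)$ with positive entries, $x_{D_+}(t)+x_{D_-}(t)\to0$ exponentially fast.*

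Theorems 4 and 5 are proved in Supplementary Note 3. Both remain true if any multiple of the number of cooperating co-players is added to all payoffs, because this does not change $F$. With a large multiple, cooperation is altruistic in the strictest sense: in every configuration, it lowers the actor's payoff and raises that of every co-player.

## Discussion

The numbers three and five have a simple origin. The term $F^h$ is a weighted sum of neutral probability currents, generated when one player switches strategy while its co-players stay fixed. At equilibrium, a net current can only flow around a cycle. With two strategies, the composition of a group moves along a line, which has no cycles. With more strategies, the relevant object is the partition of a group into families of common descent. Join each partition of the integer $m$ to the partitions of $m-1$ obtained by removing one player. This graph is a tree for $m\le4$ and has exactly one cycle for $m=5$. The number $\gamma(S)$ measures the current around that cycle.

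Pair approximation does not preserve this balance. For example, take two strategies with $a_{1|\mathbf k}=bk_1^2-c$ and $a_{2|\mathbf k}=bk_1^2$. The two-strategy PC equation of [15] gives

$$
\dot x_1\propto x_1(1-x_1)\Big[\frac{k-2}{k-1}\,b\,(1-2x_1)-(k+1)c\Big].
$$

It predicts that rare cooperators invade when $b/c>(k^2-1)/(k-2)$. Theorem 2 shows that, on $\mathbb T_k$ under sufficiently weak selection, they die out for every $b$.

Several limitations remain. We have not decided whether $\Gamma\ne0$ in the neighborhood model for $4\le k\le99$, which includes the degree used in the examples of [15]. Euclidean lattices are amenable and are not covered, and we do not treat fixation in finite populations. Finally, Eq. (7) requires large benefits. The results locate the boundary of the cancellation principle, but do not suggest that the effect beyond it is usually strong.

## Methods

### Selection as a sum over groups

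Unimodularity gives the mass-transport principle [19, Section 8.2]: $\sum_vf(o,v)=\sum_vf(v,o)$ for every bounded finite-range $f$ that is invariant under the automorphisms acting on both arguments.

For $\psi\in\mathbb R^n$, write $\psi_v=\psi(\eta(v))$ and $\Delta\psi_v=P\psi(v)-\psi_v$. Let $\mathbf k(g\setminus v)$ count the strategies in $g\setminus\{v\}$. Applying the principle to Eq. (2), first across edges and then within groups, gives

$$
\psi\cdot F(x)=-\mathbb E_x[\pi_o\,\Delta\psi_o]
=-\frac1m\sum_{g\ni o}\sum_{v\in g}\mathbb E_x\big[a_{\eta(v)|\mathbf k(g\setminus v)}\,\Delta\psi_v\big]. \tag{9}
$$

### Proof of Theorem 1

For $\varphi\in\mathbb R^n$, let $h_{j,\varphi}$ be the $j$th elementary symmetric polynomial in the $\varphi$-values of the co-players:

$$
h_{j,\varphi}(\mathbf k)=\sum_{|\alpha|=j}\ \prod_{l=1}^n\varphi_l^{\alpha_l}\binom{k_l}{\alpha_l}.
$$

The functions $h_{j,\varphi}$ with $j\le d$ span all functions of degree at most $d$. For $h=h_{j,\varphi}$, Eq. (9) becomes

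$$
\psi\cdot F^h=\frac1m\sum_{g\ni o}\ \sum_{S\subset g,\ |S|=j+1}B_S(\psi,\varphi),\qquad
B_S(\psi,\varphi)=-\sum_{v\in S}\mathbb E_x\Big[\Delta\psi_v\prod_{w\in S\setminus v}\varphi_w\Big].
$$

Fix $x$, and write $\langle\varphi\rangle=\sum_ix_i\varphi_i$. Adding a constant to $\psi$ has no effect. Adding a constant to $\varphi$ changes $h_{j,\varphi}$ by a function of lower degree. By induction on $j$, it therefore suffices to treat centered vectors, with $\langle\psi\rangle=\langle\varphi\rangle=0$.

The voter generator applied to $\prod_{v\in S}\varphi_v$ gives $\sum_{v\in S}\Delta\varphi_v\prod_{w\in S\setminus v}\varphi_w$. Stationarity thus implies

$$
B_S(\varphi,\varphi)=0. \tag{10}
$$

If $n=2$, the centered vectors form a line. Since $B_S$ is linear in $\psi$, Eq. (10) gives $B_S=0$ for $\varphi\ne0$, and the case $\varphi=0$ is immediate. This proves the assertion for two strategies.

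For general $n$, condition on the final partition of the lineages in each expectation. Each class contributes one moment, and a singleton contributes zero. Hence $B_S=0$ for $|S|=1$. For $2\le|S|\le5$, it is a linear combination of the following products, with coefficients that depend only on $S$:

| Size of $S$ | Products that can occur |
|---|---|
| 2 | $\langle\psi\varphi\rangle$ |
| 3 | $\langle\psi\varphi^2\rangle$ |
| 4 | $\langle\psi\varphi^3\rangle,\quad \langle\psi\varphi\rangle\langle\varphi^2\rangle$ |
| 5 | $\langle\psi\varphi^4\rangle,\quad \langle\psi\varphi\rangle\langle\varphi^3\rangle,\quad \langle\psi\varphi^2\rangle\langle\varphi^2\rangle$ |

Set $\psi=\varphi$, where $\varphi$ equals $1-s$ with probability $s$ and $-s$ otherwise. As $s\to0$, a single moment of order at least two is asymptotic to $s$, and a product of two such moments is asymptotic to $s^2$. Equation (10) therefore forces all coefficients to vanish for $|S|\le4$. This proves cancellation up to degree three.

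For $|S|=5$, the same argument shows that the first coefficient vanishes and that the other two are opposite. The coefficient of $\langle\psi\varphi\rangle\langle\varphi^3\rangle$ is $-\sum_A\Delta_AH_A$. Thus

$$
B_S(\psi,\varphi)=\gamma(S)\big(\langle\psi\varphi^2\rangle\langle\varphi^2\rangle-\langle\psi\varphi\rangle\langle\varphi^3\rangle\big).
$$

The bracket is the determinant of the matrix of inner products between $(1,\varphi,\psi)$ and $(1,\varphi,\varphi^2)$. By the Cauchy–Binet formula, it equals

$$
\sum_i\psi_ix_i\sum_{j<l}x_jx_l(\varphi_j-\varphi_i)(\varphi_l-\varphi_i)(\varphi_j-\varphi_l)^2 .
$$

The leading term of $h_{4,\varphi}$ is $(\varphi\cdot\mathbf k)^4/24$. Every homogeneous quartic polynomial $Q$ satisfies $Q(\partial)(\varphi\cdot\mathbf k)^4/24=Q(\varphi)$. This proves Eq. (5) for $h_{4,\varphi}$, and hence for all quartic $h$. ∎

We record two instances of Eq. (5), where $\mathbf e_i$ denotes a unit vector:

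$$
h=k_1^2k_2^2,\ n=3:\qquad F^h=4\Gamma x_1x_2x_3\,(1,1,-2), \tag{11}
$$

$$
h=k_ik_jk_l(k_l-k_i),\ \ i,j,l\text{ distinct}:\qquad F^h=6\Gamma x_ix_jx_l\,(\mathbf e_i-\mathbf e_l). \tag{12}
$$

### Linear payoffs

Suppose that $a_{i|\mathbf k}=\alpha_i+\sum_jA_{ij}k_j$, with $A$ symmetric. In Eq. (9), condition on the partition of three lineages, from $o$, a neighbor $u$ and a co-player $w$. As in [13], this gives

$$
F_i=\mu x_i(\alpha_i-x\cdot\alpha)+\mu_3x_i\big((Ax)_i-x\cdot Ax\big)+\mu'x_i\Big(A_{ii}-\sum_jx_jA_{jj}\Big). \tag{13}
$$

Here $\mu_3$ is the probability that all three lineages stay distinct, and $\mu'$ is the probability that only $o$ and $w$ merge. Both are averaged over $u$ and summed over groups and co-players. The partition in which only $u$ and $w$ merge contributes zero, because $A$ is symmetric.

Both $\mu$ and $\mu_3$ are positive. Indeed, two independent walks are adjacent at time $t$ with probability at most $ke^{-2\lambda t}$, so lineages that start far apart are unlikely ever to meet. Two or three distinct lineages reach distant positions without a collision with positive probability. To see this, move one along a shortest path from the set of lineages to a very remote vertex, and then repeat with a less remote vertex.

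### Proof of Theorem 2

Write $a_{i|\mathbf k}=h(\mathbf k)-c_{i|\mathbf k}$, where $h=a_{D|\cdot}$. Then $c_{D|\mathbf k}=0$, and there is $c>0$ such that $c_{i|\mathbf k}\ge c$ for all $i\ne D$. Under each of the hypotheses, Theorem 1 gives $F^h=0$.

Take $\psi=\mathbf e_D$ in Eq. (9). When $\eta(o)\ne D$, the quantity $\Delta\psi_o$ is the fraction of neighbors using $D$. Consequently,

$$
F_D(x)\ge c\mu\,x_D(1-x_D).
$$

Apply Eq. (3) to $D$, and also to the sum over the other strategies. The error in $\dot x_D$ is at most $\varepsilon\delta\min(x_D,1-x_D)\le2\varepsilon\delta x_D(1-x_D)$. With $\varepsilon=c\mu/4$, we obtain $\dot x_D\ge\frac12c\mu\delta\,x_D(1-x_D)$ for $t\ge T$. The first bound in Proposition 1 gives $x_D(T)>0$, so $x_D(t)\to1$. ∎

# Supplementary Information

## Supplementary Note 1: Replicator equations with relative error

We prove Proposition 1 using the influence sets of Durrett and Neuhauser [20], as adapted to voter model perturbations in [12]. Nonamenability makes the estimates uniform in time. Constants $C$ depend only on the population and the game.

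### 1.1 The exact rate of change

Put $V=\pi_o-P\pi(o)$. Mass transport and Eq. (1) give

$$
\dot x_i=\frac1k\sum_{u\sim o}\mathbb E\Big[\mathbf 1\{\eta_t(o)=i\}\big(W(\delta\pi_o,\delta\pi_u)-W(\delta\pi_u,\delta\pi_o)\big)\Big]
=\delta\,\mathbb E\big[\mathbf 1\{\eta_t(o)=i\}V\big]+O(\delta^2x_i). \tag{S1}
$$

In particular, $|\dot x_i|\le C\delta x_i$, and so $x_i(s-\tau)\le e^{C\delta\tau}x_i(s)$.

### 1.2 Influence sets

Choose $r\ge1$ so that the payoffs of $v$ and its neighbors depend only on the ball $N(v)$ of radius $r$. Choose $\beta$ so that $|W(\delta\pi_u,\delta\pi_v)-1|\le\beta\delta$ for small $\delta$, and assume $\beta\delta\le1/2$.

On each directed edge $u\to v$, place independent Poisson processes of two kinds of arrows:

- *Ordinary* arrows arrive at rate $(1-\beta\delta)/k$, and make $v$ copy $u$.
- *Special* arrows arrive at rate $2\beta\delta/k$, and carry independent uniform marks in $[0,1]$. They make $v$ copy $u$ if the mark is below $(W-1+\beta\delta)/(2\beta\delta)$.

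This constructs the process.

Going backward from time $s$, define the influence set $I^y_\tau$, starting from $I_0^y=\{y\}$. An ordinary arrow $u\to v$ replaces a member $v$ by $u$. A special arrow into a member $v$ adds all of $N(v)$. The strategy $\eta_s(y)$ is determined by the arrows met and by $\eta_{s-\tau}$ on $I^y_\tau$. Moreover, it equals the strategy of some member of $I^y_\tau$ at time $s-\tau$. Hence, for any event $\mathcal E$ determined by the arrows in $(s-\tau,s]$,

$$
\mathbb P(\eta_s(y)=i,\ \mathcal E)\le x_i(s-\tau)\,\mathbb E\big[|I^y_\tau|;\mathcal E\big]. \tag{S2}
$$

The influence set is dominated by a branching random walk with branching rate $2\beta\delta$ and boundedly many offspring. Thus $\mathbb E|I_\tau^y|^2\le e^{C\delta\tau}$. The mean semigroup of this walk has generator $(1-\beta\delta)(P-1)+2\beta\delta J$, where $J(v,w)=\mathbf 1\{w\in N(v)\}$ is a bounded symmetric operator. For small $\delta$, the function $u^y_\tau(w)=\mathbb P(w\in I^y_\tau)$ therefore satisfies

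$$
\|u^y_\tau\|_2\le e^{-\lambda\tau/2}. \tag{S3}
$$

**Lemma S1.** *There is $\delta_1>0$ with the following property. For every $l$, there is a function $\omega(\rho)$, tending to zero as $\rho\to\infty$, such that*

$$
\Big|\mathbb P\big(\eta_s(y_j)=i_j\text{ for }0\le j\le l\big)-\prod_{j=0}^lx_{i_j}(s)\Big|\le\omega(\rho)\,x_{i_0}(s)
$$

*whenever $y_0,\dots,y_l$ have mutual distances at least $\rho$. The bound is uniform in $s$, $x(0)$ and $\delta\le\delta_1$.*

*Proof.* Compare the process with a system of $l+1$ independent copies, in which $y_j$ is read in the $j$th copy. Let $\kappa$ be the first backward time at which two of the influence sets intersect.

Disjoint sets read independent arrows. The two systems can therefore be coupled so that the sets and the arrows they meet agree through time $\min(\kappa,s)$. If $\kappa>s$, the initial strategies that are read can also be made to agree. The difference in the lemma is thus at most the larger of the values of $\mathbb P(\eta_s(y_0)=i_0,\ \kappa\le s)$ in the two systems.

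Split according to $j-1<\kappa\le j$, and use Eq. (S2) with $\tau=\min(j,s)$. By the Cauchy–Schwarz inequality, both values are at most

$$
x_{i_0}(s)\sum_{j\ge1}e^{C\delta j}\,\mathbb P(j-1<\kappa\le j)^{1/2}. \tag{S4}
$$

An intersection requires an arrow into a member of one set that lies within distance $r$ of another set. Arrows enter each vertex at rate at most two. Computing in the independent system and using Eq. (S3), we get

$$
\mathbb P(j-1<\kappa\le j)\le2\sum_{a\ne a'}\int_{j-1}^j\big\langle u^{y_a}_\tau,Ju^{y_{a'}}_\tau\big\rangle\,d\tau\le C_le^{-\lambda j}.
$$

For fixed $j$, this probability also tends to zero uniformly as $\rho\to\infty$, since the sets grow with bounded rates and range. Choose $\delta_1$ with $C\delta_1\le\lambda/4$. Dominated convergence in Eq. (S4) completes the proof. ∎

### 1.3 Separation of time scales

Fix $T$ and $t\ge T$. Let $\xi$ be the configuration at time $t$ obtained from $\eta_{t-T}$ by using ordinary arrows only. It agrees with $\eta_t$ on $N(o)$ unless a backward lineage from $N(o)$ meets a special arrow. That event has probability at most $C\delta T$.

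The bound (S2) also holds for $\xi(o)$, whose ancestor belongs to $I^o_T$. Replacing $\eta_t$ by $\xi$ in the last expectation of Eq. (S1) therefore causes an error of at most $Ce^{C\delta T}\sqrt{\delta T}\,x_i(t-T)$.

The lineages that define $\xi$ are coalescing walks, run for time $(1-\beta\delta)T$ and independent of $\eta_{t-T}$. Extend them for all time. Let $\mathcal G$ be the event that, at time $(1-\beta\delta)T$, those from $N(o)$ have reached their final partition and distinct lineages are at least $\rho$ apart. For fixed $\rho$, we have $\mathbb P(\mathcal G^c)\to0$ as $T\to\infty$, uniformly in small $\delta$. Indeed, the partition eventually stabilizes, and nonamenability makes independent walks separate.

Given the walks, $\xi(o)=i$ has probability $x_i(t-T)$. Hence $\mathcal G^c$ contributes at most $C\,\mathbb P(\mathcal G^c)\,x_i(t-T)$ to the expectation. The same bound holds for its contribution to $F_i(x(t-T))$. On $\mathcal G$, Lemma S1 lets us replace the ancestral strategies by independent ones. Altogether,

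$$
\Big|\mathbb E\big[\mathbf 1\{\eta_t(o)=i\}V\big]-F_i(x(t-T))\Big|
\le C\Big(\omega(\rho)+\mathbb P(\mathcal G^c)+e^{C\delta T}\sqrt{\delta T}\Big)\,x_i(t-T).
$$

Choose $\rho$ large, then $T$ large, and then $\delta_0$ small. Every frequency changes by a factor $1+O(\delta T)$ between times $t-T$ and $t$. Since $F_i=x_if_i$ with $f_i$ a polynomial, Eq. (3) follows. ∎

## Supplementary Note 2: Five lineages on a regular tree

We prove Theorem 3. Put $\nu=1/k$ and $p=1/(k-1)$. Let $L(A)$ be the number of edges in the smallest subtree containing a finite set $A$.

**Lemma S2.** *The lineages from $A$ all merge with probability at most $p^{L(A)}$, with equality for two lineages. The lineages from $A\cup A'$ end in exactly the classes $A$ and $A'$ with probability at most $p^{L(A)+L(A')}$.*

*Proof.* A lineage at a leaf of the subtree lowers $L$ by one with probability $\nu$, and otherwise raises it by one. This preserves the mean of $p^L$. No other lineage can lower $L$. Thus $p^L$ is superharmonic, and it equals one when all lineages have merged. For two lineages, equality is the gambler's ruin formula.

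For the last assertion, run the two families independently. The event in question is that each family merges and that they never meet. ∎

### 2.1 Neighborhood groups

Let $z$ be the organizer of a group. We write $j$ for a set of $j$ neighbors of $z$, and $z_j$ for $z$ together with $j$ neighbors. Sets appearing together are disjoint. Let $[A]$ and $[A|A']$ denote the two probabilities in Lemma S2, each divided by its upper bound. These brackets lie in $[0,1]$, and $[z_1]=[2]=1$.

Condition on the first jump. With $j$ lineages, $j$ times a bracket is a weighted sum of the brackets reached in one jump. A jump has weight $1-\nu$, $\nu$ or $\nu p$, according as it lowers, preserves or raises the exponent of $p$. The raising jumps of any one lineage have total weight at most $\nu$. A jump onto the other class contributes zero.

Put $X=[z_1|3]$ and $Y=[z_2|2]$. Dropping the raising jumps gives

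$$
\begin{aligned}
3[z_2]&\ge2(1-\nu)+2\nu, & [3]&\ge(1-\nu)[z_2],\\
4[z_0|3]&\ge(1-3\nu)[1|3], & 5X&\ge(1-\nu)\big([1|3]+[z_0|3]\big).
\end{aligned}
$$

Also, $[1|3]=[3]-p[4]\ge\frac23(1-\frac52p)$. For $k\ge100$, these inequalities yield

$$
X\ge\tfrac14(1-\nu)\big(1-\tfrac35\nu\big)[1|3]\ge\tfrac16-\tfrac{41}{60}p .
$$

In the other direction, bounding the remaining brackets by one gives

$$
\begin{aligned}
3[z_0|2]&\le(1-2\nu)+2\nu,\\
4[z_1|2]&\le(1-\nu)\big(1+[z_0|2]\big)+4\nu,\\
5Y&\le2(1-\nu)[z_1|2]+7\nu .
\end{aligned}
$$

Hence $[z_1|2]\le\frac13+\frac23\nu$ and $Y\le\frac2{15}+\frac{23}{15}p$. We conclude that

$$
X-Y\ge\tfrac1{30}-\tfrac{133}{60}p>p\qquad(k\ge100). \tag{S5}
$$

Each inequality in the two recursions loses only $O(1/k)$; here we also use $[1|2]=1-p[3]$. Therefore $X-Y=\frac1{30}+O(1/k)$.

Since $m=M$, the constant $\Gamma$ is the sum of $\Delta_AH_A$ over all choices of $(S,A)$ in one group. The function $H_A$ is harmonic for the five walks, so $\Delta_AH_A=-\Delta_{S\setminus A}H_A$. There are three cases. Below, primed letters denote brackets reached by one outward jump, and lie in $[0,1]$.

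1. If $z\in A$, there are $4\binom k4$ choices. Applying the generator to the triple gives $\Delta_AH_A=3p^4(X-\nu X')$.

2. If $z\in S\setminus A$, there are $6\binom k4$ choices, and $\Delta_AH_A=-2p^4(Y-\nu Y')$.

3. If $z\notin S$, there are $2(k-4)\binom k4$ choices. One lineage of the pair contributes $\alpha=(1-\nu)X+\nu Z'$ to the first-jump equation. One lineage of the triple contributes $\alpha_*=(1-\nu)Y+\nu Z''$. Thus $5[2|3]=2\alpha+3\alpha_*$, and $\Delta_AH_A=2p^5(\alpha-[2|3])=\frac65p^5(\alpha-\alpha_*)$.

Adding these contributions, we obtain

$$
\Gamma=12\binom k4p^4\Big\{X-Y-\nu(X'-Y')+\frac{(k-4)p}{5}\big[(1-\nu)(X-Y)+\nu(Z'-Z'')\big]\Big\}.
$$

Since $(1-\nu)p=\nu$, Eq. (S5) makes both $X-Y-\nu(X'-Y')$ and the square bracket positive. As $k\to\infty$, the expression is $\frac12\cdot\frac1{30}\cdot\frac65+O(1/k)=\frac1{50}+O(1/k)$. This proves Theorem 3(a). ∎

### 2.2 Five-player groups in every degree

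Fix $k\ge3$, a vertex $z$, and three branches at $z$. Start lineages 1 and 2 at two children of a vertex at distance $R$ from $z$ in the first branch. Start lineages 3 and 4 likewise in the second branch. Start lineage 5 at distance $\ell\ge0$ from $z$ in the third. Call this set $S_\ell$.

We show that, for large $R$, some $\gamma(S_\ell)$ is nonzero. Let $K$ be the probability that all five lineages merge, and put

$$
w_\ell=p^{2R+\ell},\qquad g_\ell=K(S_\ell)/w_\ell\in[0,1],\qquad \rho=\sqrt{k-1}.
$$

Implicit constants depend only on $k$. We will fix $s\in(p,1)$ close to one, also depending only on $k$.

**Step 1: A covariance bound.** For arbitrary starting points, let $Q$ be the covariance of the events "1 and 2 merge" and "3, 4 and 5 merge". If their probabilities are $K_{12}$ and $K_{345}$, then

$$
Q=H_{\{1,2\}}+K-K_{12}K_{345}.
$$

Let $d$ be the distance between lineages 1 and 2. Let $d'$ be the distance between the subtrees spanned by $\{1,2\}$ and by $\{3,4,5\}$, and let $L$ refer to all five lineages. We claim that

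$$
|Q|\le p^L\rho^ds^{d'}. \tag{S6}
$$

If $d=0$, then $Q=0$. If $d'=0$, the subtrees intersect, so $H_{\{1,2\}}\le K_{12}K_{345}\le p^L$. Together with $K\le p^L$, this gives $|Q|\le p^L$.

When $d,d'\ge1$, the function $Q$ is harmonic. We check that the right side of Eq. (S6) is superharmonic there. Jumps of lineages 3, 4 and 5 do not increase the mean of $p^L\rho^d$. Lineage 1 has degree one or two in the subtree spanned by all five. In these two cases, its jump multiplies the mean of $p^L\rho^d$ by

$$
\frac{(k-1)\rho^{-1}+\rho}{k}\qquad\text{or}\qquad\frac{\rho^{-1}+\rho+(k-2)p\rho}{k}.
$$

Both numbers equal $2\rho/k<1$. The same holds for lineage 2. Every jump changes $d'$ by at most one and changes $p^L\rho^d$ by a bounded factor. The strict decrease therefore persists after multiplication by $s^{d'}$, if $s$ is close to one.

Stop when $d=0$ or $d'=0$. If this never happens, then $d\to\infty$ and $|Q|\le p^d\to0$. Optional stopping proves Eq. (S6).

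**Step 2: Reduction to one lineage.** Let $\ell\ge1$. At $S_\ell$, and one jump away from it, Eq. (S6) gives $Q=O(w_\ell s^R)$. Since $\Delta_{\{1,2\}}K_{12}=0$, it follows that

$$
\Delta_{\{1,2\}}H_{\{1,2\}}=-\Delta_{\{1,2\}}K+O(w_\ell s^R).
$$

The same holds for $\{3,4\}$.

Every other pair $A$ separates 1 from 2, or 3 from 4. The subtrees spanned by $A$ and $S_\ell\setminus A$ then share a path of length $R$. Lemma S2 gives $\Delta_AH_A=O(w_\ell p^R)$. Since $K$ is harmonic, we obtain, uniformly in $\ell\ge1$,

$$
\frac{\gamma(S_\ell)}{w_\ell}=\frac{\Delta_5K}{w_\ell}+O(s^R)
=\nu(g_{\ell+1}-g_\ell)-(1-\nu)(g_\ell-g_{\ell-1})+O(s^R).
$$

Suppose that $\gamma(S_\ell)=0$ for all $\ell\ge1$. Then $g_\ell-g_{\ell-1}=p(g_{\ell+1}-g_\ell)+O(s^R)$. The increments are bounded, so iteration shows that each is $O(s^R)$. Hence

$$
g_{R+1}\le g_0+O(Rs^R). \tag{S7}
$$

**Step 3: An upper bound on $g_0$.** Consider only lineages 1, 3 and 5. Let $d_1,d_3,d_5$ be their distances from their median vertex. While $d_1,d_3\ge1$, jumps of lineages 1 and 3 preserve the mean of $p^{d_1+d_3+d_5}\rho^{d_5}$. A jump of lineage 5 multiplies this mean by $2\rho/k$ if $d_5\ge1$, and by $(2+(k-2)p\rho)/k$ if $d_5=0$. Both factors are less than one.

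As in Step 1, the function

$$
p^{d_1+d_3+d_5}\,\rho^{d_5}\,s^{\min(d_1,d_3)}
$$

is therefore superharmonic in this region when $s$ is close to one. The three lineages cannot merge without reaching $\min(d_1,d_3)=0$. At that time, Lemma S2 bounds their merging probability by this function. At $S_0$ we have $d_1=d_3=R+1$ and $d_5=0$. Thus $g_0=O(s^R)$.

**Step 4: A lower bound on $g_{R+1}$.** Start from $S_{R+1}$. With probability bounded below, the only jumps in the first unit of time take both pairs to their parent vertices and move lineage 5 one step inward. Three lineages then stand at distance $R$ from $z$, in different branches.

A walk from that distance hits $z$ with probability $p^R$. Conditioned on this event, it moves inward at rate $1-\nu$ and outward at rate $\nu$. Its mean hitting time is then $R/(1-2\nu)\le3R$. By Markov's inequality, some unit time interval contains the hitting time with conditional probability at least $1/(12R)$.

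With probability at least $(p^R/(12eR))^3$, all three walks arrive in that interval and remain at $z$ until it ends. In that case they merge. Hence $g_{R+1}\ge c_kR^{-3}$ for some $c_k>0$.

For large $R$, Steps 3 and 4 contradict Eq. (S7). There is therefore a five-vertex set $S$ with $\gamma(S)\ne0$.

For $m>5$, add $m-5$ vertices far from $S$ and from each other. By Lemma S2, $\gamma(S')$ is arbitrarily small for every other five-element subset $S'$. We thus obtain an $m$-element set over whose five-element subsets $\gamma$ has a nonzero sum. Its images under $\operatorname{Aut}(\mathbb T_k)$ are the groups of a population with $\Gamma\ne0$. This proves Theorem 3(b). ∎

## Supplementary Note 3: Applications

We use the time $\tau=\delta t$. During the initial period $t\le T$ of Proposition 1, the frequencies change by a factor $1+O(\delta T)$. Afterward, they follow $F$ with relative error at most $\varepsilon$.

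### 3.1 The three-strategy game

We prove Theorem 4. First put $\sigma=0$. Equations (11) and (13) give

$$
F_1=4\Gamma b\,x_3x_1(x_2-\theta),\qquad F_2=4\Gamma b\,x_3x_2(x_1-\theta).
$$

After a change of time, the interior orbits solve

$$
x_1'=x_1(x_2-\theta),\qquad x_2'=x_2(x_1-\theta).
$$

We extend these equations to the whole positive quadrant. They give $(x_1-x_2)'=-\theta(x_1-x_2)$ and $(\log x_1-\log x_2)'=-(x_1-x_2)$. Therefore

$$
\Lambda'=\Lambda(\Lambda-\theta),
$$

which also holds on the diagonal. The total $u=x_1+x_2$ satisfies $u'=2x_1x_2-\theta u$. The logarithmic mean lies between the harmonic and arithmetic means, so $2x_1x_2/u\le\Lambda\le u/2$.

By Grönwall's inequality, the true frequencies stay close to the orbit with $\sigma=0$ on any bounded interval of $\tau$, provided that $\sigma$, $\varepsilon$ and $\delta$ are small. It remains to find a trapping region around the limit of that orbit.

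*Case $\Lambda(x(0))<\theta$.* Then $\Lambda$ decreases and $u'\le-(\theta-\Lambda(x(0)))u$. The orbit converges to the all-defector state. Near that state, $f_1,f_2\le-\mu c/2$ for small $\sigma$. By Eq. (3), a small neighborhood traps the true frequencies, and $x_1+x_2\to0$.

*Case $\Lambda(x(0))>\theta$.* In the extended system, $\Lambda$ blows up in finite time. Hence $u$ first reaches one at some point $x^*$, with $x_1^*,x_2^*>0$. At this point $u'\ge0$. If $u'=0$, then $u''=2x_1x_2(u-2\theta)>0$, which is impossible at a first passage from below. Thus $2x_1^*x_2^*>\theta$, and the orbit of $F$ converges to $(x_1^*,x_2^*,0)$.

Choose $r\in(|x_1^*-x_2^*|,1)$ with $(1-r^2)/2>\theta$, and consider the region

$$
\mathcal U=\{x:\ |x_1-x_2|\le r,\ \ x_3\le\zeta\}.
$$

We have $f_3=-4\Gamma b\,(2x_1x_2-\theta u)+O(\sigma)$. For small $\zeta$ and $\sigma$, this is bounded above by a negative constant on $\mathcal U$. Equation (13) also gives

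$$
F_1-F_2=-\big(\mu c\,x_3+2\sigma\mu_3x_1x_2\big)(x_1-x_2)+O(\sigma x_3).
$$

If $\zeta$ is small, independently of $\sigma$, the field therefore points strictly inward on the sides $|x_1-x_2|=r$.

Fix such a $\zeta$. Choose $\sigma$ small enough that the orbit enters $\mathcal U$, and then choose $\varepsilon$ small compared with $\sigma$. By Eq. (3), the true frequencies enter $\mathcal U$ and never leave it. There, $x_3$ decays exponentially.

In both cases, the same choices work for all nearby initial frequencies. ∎

### 3.2 The four-strategy game

We prove Theorem 5 under the explicit conditions

$$
\mu_3\sigma\ge6\mu c,\qquad \Gamma b\ge\tfrac32\mu c.
$$

Apply Proposition 1 with $\varepsilon=\mu c/4$. Let $y=x_{C_+}+x_{D_+}$ be the frequency of the label $+$, and let $u_\pm\in[0,1]$ be the share of cooperators within each label. By Eq. (12),

$$
F^h=6\Gamma b\Big[x_{C_+}x_{D_+}(1-y)(\mathbf e_{C_+}-\mathbf e_{D_+})+x_{C_-}x_{D_-}\,y\,(\mathbf e_{C_-}-\mathbf e_{D_-})\Big].
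$$

This term does not change $y$. The label payoff in Eq. (8) is linear, with a symmetric matrix whose diagonal is zero. Equations (3) and (13) therefore give, for $t\ge T$,

$$
\frac d{d\tau}\log\frac y{1-y}=\mu_3\sigma(1-2y)-\mu c\,(u_+-u_-)+R_0,
$$

$$
\frac d{d\tau}\log\frac{x_{C_\pm}}{x_{D_\pm}}=6\Gamma b\,y(1-y)-\mu c+R_\pm,
$$

where $|R_0|,|R_\pm|\le2\varepsilon=\mu c/2$.

The first derivative is at least $\mu c/2$ when $y\le1/3$, and at most $-\mu c/2$ when $y\ge2/3$. Hence $y$ enters $[1/3,2/3]$ in finite time and stays there. From then on $y(1-y)\ge2/9$, so the second derivative is at least $\mu c/2$. Both ratios $x_{D_\pm}/x_{C_\pm}$ tend to zero exponentially. The value of $\delta_0$ does not depend on $x(0)$. ∎
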